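# UCB Exploration for Fixed-Budget Best Arm Identification: Pooling Across Arms Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Upper confidence bound (UCB) algorithms for fixed-budget best-arm identification need the complexity of the instance as an input. Zhu and Qiu (2024) proposed to remove this input by learning a prior from all arms. We determine what such pooling is worth. The measure is the factor by which the budget must grow to match a tuned algorithm, which is $\Theta(\log K)$ for the best unrestricted policy on $K$ arms. If each index is an arbitrary function of the budget and the arm's own rewards, the best factor is $\Theta(\sqrt K)$. If the indices may be redesigned from all the data a bounded number of times, the factor remains polynomial in $K$. To reach $O(\log K)$, it is necessary and sufficient to redesign them $\Theta(\log\log K)$ times. The upper bound uses a new UCB whose width is half of a quantile gap of the learned prior. When this width is refreshed in every round, the algorithm has no tuning parameter, eliminates no arm, and attains the minimax-optimal rate with a finite-budget guarantee.

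## 1 Introduction

In fixed-budget best-arm identification (BAI), an agent spends $n$ pulls on $K$ arms and then recommends one of them. The UCBE algorithm of Audibert et al. (2010) fails with probability about $\exp(-cn/H)$, where $H$ is the complexity of the instance, but it must be told $H$. Its adaptive variant was proposed without a guarantee. Successive rejects (SR) (Audibert et al., 2010) and sequential halving (SH) (Karnin et al., 2013) do not need $H$. They lose a factor $\log K$ in the budget, which is unavoidable (Carpentier and Locatelli, 2016).

Zhu and Qiu (2024) argued that UCB exploration can be freed from $H$ by learning the prior of the arm means. Their algorithm, RUE, pools the rewards of all arms to compute each index. They proved a Bayesian failure probability of $\tilde O(\sqrt{K/n})$ for a Gaussian prior with known variances. This raises three questions. Is pooling needed, or would a better confidence width suffice? Can a learned prior make UCB exploration as reliable as elimination on every instance? How often must the prior be learned?

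We answer these questions in terms of the *price* of a policy, which is its worst-case budget factor relative to tuned UCBE.

| Class of policies | Best price |
|---|---|
| Sample mean plus $\sqrt{a_t/T_k}$, with any fixed schedule $a_t$ | $\Omega(K)$ |
| Any index computed from the arm's own rewards | $\Theta(\sqrt K)$ |
| Such indices, redesigned in each of $E$ epochs, for fixed $E$ | $K^{\exp(-\Theta(E))}$ |
| The same, with $\lceil\log_2\log_2K\rceil+2$ epochs | $\Theta(\log K)$ |
| All policies (known) | $\Theta(\log K)$ |

Our contributions are as follows. First, we show that no exploration schedule improves the price of the classical UCB beyond the order of uniform sampling. Second, we find the price of the best index without pooling. The lower bound holds at every budget. Third, we propose *Quantile UCB Exploration* (QUE). To our knowledge it is the first parameter-free UCB algorithm with a minimax-optimal fixed-budget rate. Fourth, we show that $\Theta(\log\log K)$ rounds of pooling are necessary and sufficient for this rate. The appendix contains complete proofs.

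## 2 Exploration Schedules in Fixed-Budget BAI: No Better Than Uniform Sampling

There are $K\ge2$ arms with means $\mu=(\mu_k)_{k\in[K]}$ and a unique best arm $i^*(\mu)$. Rewards are independent, and their noise is $\sigma^2$-sub-Gaussian. Lower bounds and prices refer to $\mathcal N(0,\sigma^2)$ noise, with $\sigma$ known to the policy.

Write $T_k$ for the number of pulls of arm $k$ and $\hat\mu_{k,s}$ for the mean of its first $s$ rewards. The recommendation is $J_n$, and the failure probability is $e_n(\mu)=\Pr(J_n\ne i^*(\mu))$. Let $\Delta_k$ be the difference between the largest and the $k$-th largest mean, so that $\Delta_1=0$. Define
$$H=\Delta_2^{-2}+\sum_{k=2}^K\Delta_k^{-2},\qquad H_2=\max_{k\ge2}k\Delta_k^{-2}\le H,\qquad \ell_K=\frac12+\sum_{k=2}^K\frac1k .$$
A policy specifies one algorithm for each budget $n$. Its **price** is
$$\rho=\sup_\mu\ \limsup_{n\to\infty}\ \frac{n}{\sigma^2H(\mu)\log(1/e_n(\mu))}.$$
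Thus $\rho$ is the smallest number such that $e_n(\mu)\le\exp[-n/(\rho\sigma^2H(\mu))+o(n)]$ on every instance. UCBE attains such a bound with a constant in place of $\rho$ when it is told $H$. Uniform sampling has price at most $2K$.

**Proposition 2.1.**

1. *Every policy has price at least $\ell_K/16$.*
2. *Let $K\ge3$, and let $a_{n,t}\ge0$ be deterministic. Suppose that in round $t$ a policy pulls an arm maximizing $\hat\mu_{k,T_k}+\sqrt{a_{n,t}/T_k}$, where unpulled arms have index $+\infty$. Then its price is at least $K/65$, whatever its recommendation rule.*

Part 1 is known up to its constant (Carpentier and Locatelli, 2016; Degenne, 2023) and serves as our benchmark. Part 2 shows that the dependence of UCBE on $H$ cannot be removed by tuning or annealing the exploration rate. We next allow the index to have any shape.

## 3 A Formulation of Index Policies with Limited Pooling

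An **$E$-epoch index policy** divides the $n$ rounds into at most $E$ consecutive epochs.

- At the start of an epoch it chooses a function $f_k$ for each arm and an order for breaking ties. The choice may depend on $n$, $K$, a random seed and the entire history.
- During the epoch, the index of arm $k$ is $f_k$ applied to the sequence of rewards that this arm has produced in the epoch. Indices take values in $[-\infty,\infty]$, and the arm with the highest index is pulled.
- The decision to end an epoch and the final recommendation may use all the data observed so far.

Let $\rho_E(K)$ be the infimum of the price over this class. We call a one-epoch policy **local**. UCBE, MOSS, the sampling rule of lil'UCB, greedy sampling after an initial exploration, and RUE with a fixed prior $\mathcal N(\mu_0,\sigma_0^2)$ are all local. Fitting a prior to a pilot sample and then running a UCB takes two epochs.

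Our first theorem says that a local policy which performs well at one level of complexity gains nothing on some much easier instance.

**Theorem 3.1.** *Let $n\ge1$ and $h>0$, and let $a$ be an integer with $1\le a\le K/4$. For every local policy there is an instance $\mu$ such that either*
$$H(\mu)\le h\quad\text{and}\quad e_n(\mu)\ge2^{-8}\exp\Big[-\frac{3n}{a\sigma^2h}\Big],\tag{1}$$
*or*
$$H(\mu)\le\frac{2ah}{K}\quad\text{and}\quad e_n(\mu)\ge2^{-8}\exp\Big[-\frac{84n}{\sigma^2h}\Big].\tag{2}$$
*Moreover, for $K\ge64$,*
$$\sqrt K/42\le\rho_1(K)\le16\sqrt K .$$

Informally, the arms of a local policy interact through a single number: the index level at which the budget runs out. An instance has two unknowns, the location of its best arms and the scale of its gaps, and one number cannot adjust to both.

## 4 Algorithm

### 4.1 Estimation

We estimate the prior by the empirical distribution of the sample means. Let $x_1\ge\dots\ge x_K$ be the current sample means in decreasing order. Then $x_1-x_q$ estimates the gap $\Delta_q$.

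SR gives the arm of rank $q$ about $N/q$ pulls, where $N=(n-K)/\ell_K$. So an arm with $T$ pulls has received the effort due to rank
$$q(T)=\max\{2,\lceil N/T\rceil\}.$$
We use half of the estimated gap at this rank as the confidence width.

### 4.2 Quantile UCB Exploration

The index of arm $k$ is
$$U_k=\hat\mu_{k,T_k}+\tfrac12\big(x_1-x_{q(T_k)}\big).\tag{3}$$
It involves neither $H$ nor $\sigma$.

> **Algorithm 1 (QUE).** Set $N=(n-K)/\ell_K$. In each round:
> 1. If some arm has $T_k<N/K$, pull such an arm.
> 2. Otherwise, sort the sample means and pull an arm maximizing (3).
>
> After $n$ rounds, recommend the most pulled arm.

The second version sorts the sample means only once per epoch. Unavailable arms have index $-\infty$, so it is an $E$-epoch index policy.

> **Algorithm 2 (QUE with $E\ge2$ epochs).** Set $N=\lfloor n/(3+14\log K+2K^{4/2^E})\rfloor$.
> 1. Pull every arm $\lceil N/K\rceil$ times. Set $S=[K]$ and $m=K$.
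> 2. While $m\ge2$, and at most $E-2$ times, run the following epoch.
>    - Freeze the sorted sample means $x_1\ge\dots\ge x_{|S|}$ of the arms in $S$. Put $x_q=-\infty$ for $q>|S|$.
>    - Set $r=\lfloor\sqrt m\rfloor$. Call an arm *full* once it has $\lceil N/r\rceil$ pulls.
>    - Repeatedly pull the non-full arm of $S$ maximizing (3). Stop when $\min\{2r+1,|S|\}$ arms are full, or after $\lfloor7N\log m\rfloor$ pulls.
>    - Replace $S$ by the set of full arms, and $m$ by $r$.
> 3. Bring each arm of $S$ to $N$ pulls, and recommend the one maximizing $\hat\mu_{k,N}$.
>
> If $S$ becomes empty, recommend any arm. Rewards from leftover rounds are ignored.

## 5 Analysis

We begin with a finite-budget bound that holds on every instance.

**Theorem 5.1.** *For every $n>K$ and every instance with $\sigma^2$-sub-Gaussian noise, Algorithm 1 satisfies*
$$e_n(\mu)\le2Kn\exp\Big[-\frac{n-K}{200\,\sigma^2\ell_KH_2}\Big].$$
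*Its price is therefore at most $200\,\ell_K$, which is optimal among all policies up to a universal constant.*

The bound can be integrated against any prior. In the model of Zhu and Qiu (2024) it removes the factor $\sqrt K$ from their bound, up to logarithmic factors, without knowledge of either variance.

**Corollary 5.2.** *Let $n>K$, let the means be i.i.d. $\mathcal N(\mu_0,\sigma_0^2)$, and put*
$$\beta=\frac{\sigma}{\sigma_0}\big(1+2\sqrt{\log n}\big)\sqrt{\frac{600\,\ell_K\log n}{n-K}} .$$
*If $\beta\le1/(2\sqrt K)$, the Bayesian failure probability of Algorithm 1 is at most $4\beta+3/n$.*

The last theorem determines how often the data must be pooled.

**Theorem 5.3.** *For all $K\ge2$ and $E\ge2$,*
$$\frac{K^{1/(2\cdot4^E)}}{288\,E^2}\ \le\ \rho_E(K)\ \le\ 100\big(3+14\log K+2K^{4/2^E}\big).$$
*Hence $\lceil\log_2\log_2K\rceil+2$ epochs suffice for price $O(\log K)$. Any price polylogarithmic in $K$ requires at least $(\tfrac12-o(1))\log_2\log_2K$ epochs.*

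### 5.1 Discussion

The lower bounds place no restriction on how the prior is learned, or on the form of the resulting indices. They also apply to Bayesian failure probabilities. Randomly relabeling the arms preserves the class of $E$-epoch policies. Hence $e_n(\mu)$ may be replaced by the failure probability under the exchangeable prior that is uniform over the permutations of $\mu$.

Zhu and Qiu (2024) caution that exponential bounds can mislead at moderate budgets. Theorems 3.1 and 5.1 give a separation that does not rely on taking $n\to\infty$. For example, take $a\asymp\sqrt K$ and $h=n/(\sigma^2\sqrt K)$, with $n\ge2K$ polynomial in $K$. In case (1), the local policy fails with constant probability, while QUE fails with probability $e^{-\Omega(\sqrt K/\log K)}$. In case (2), the two probabilities are $e^{-O(\sqrt K)}$ and $e^{-\Omega(K/\log K)}$.

In our model the current round number counts as pooled information, since it reports how often the other arms were pulled. Some such convention is needed. SH eliminates arms at preset rounds, so an arbitrary index that reads the clock can reproduce it. Proposition 2.1 shows that the clock does not help the classical confidence width.

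### 5.2 Proof Outline

For the lower bounds, fix a high and a low mean value. Within an epoch, the order of two pulls depends only on the two arms involved. This forces a dichotomy. Either a few high arms can starve a low arm, or many low arms can starve a high arm. A starved arm could be the best one without the policy noticing. With several epochs, we hide a smaller copy of the construction among the starved arms. Each epoch raises the required number of arms to about its fourth power.

For Theorem 5.1, the difficulty is that the widths are computed from sample means of very different accuracy. A downward induction over the ranks shows that the estimated quantiles cannot be too high. This controls all estimation errors, and implies that the arm of rank $k$ is pulled at most $\lceil N/k\rceil$ times.

For Algorithm 2, we use the fact that distorting the $q$-th quantile requires many arms to deviate at once. So $N/m$ pulls per arm reveal all quantiles of rank above $\sqrt m$ accurately enough, and one epoch reduces $m$ to $\sqrt m$.

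## 6 Related Work

Audibert et al. (2010) introduced UCBE, its adaptive variant and SR. We borrow their harmonic schedule. Their adaptive variant also uses ordered empirical gaps, but only to set the rate $a$ in the width $\sqrt{a/T_k}$. Locatelli et al. (2016) showed that an index can dispense with $H$ if the best mean is known. Rank-based sampling (Abbasi-Yadkori et al., 2018) and batched tracking (Komiyama et al., 2025) avoid both tuning and elimination, but they are not UCB algorithms.

The logarithmic price of unrestricted policies was found by Carpentier and Locatelli (2016). It was developed further by Komiyama et al. (2022), Degenne (2023), Goldberger (2026), and Khair and Komiyama (2026). Changing the reference instance between batches, as we do, is a device of Komiyama et al. (2022). Our lower bounds are polynomial in $K$ because they use the index structure.

The closest model is that of Gore and Kalyanakrishnan (2026). They showed that local indices, recomputed only when their arm is pulled, cannot realize the polylogarithmic exploration rates of regret minimization. Their obstruction is that a waiting arm cannot perceive time. Here the horizon is known, and the obstruction is the unknown complexity.

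Ordering pulls by the running minimum of the index is the prevailing-charge idea of Weber (1992). Recursive instances are standard in lower bounds for limited interaction (Tao et al., 2019), and $\log\log K$ rounds also arise in parallel maximum finding (Valiant, 1975).

In Bayesian BAI, Zhu and Qiu (2024) build on the random effect bandits of Zhu and Kveton (2022). The $n^{-1/2}$ rate for a fixed Gaussian prior is studied by Atsidakou et al. (2022) and Huang et al. (2026).

## 7 Conclusions

The dependence of UCBE on the instance is a feature of all local indices, whose best price is $\Theta(\sqrt K)$. Learning the quantiles of the prior lowers the price to the optimal $\Theta(\log K)$, and doing so takes $\Theta(\log\log K)$ epochs.

Several limitations remain. For $E\ge2$, our bounds do not determine the exact exponent of $K$. Theorem 5.3 concerns error exponents, and its proof has prefactors that are at least exponential in $K$. The lower bounds use worst-case instances and do not show that pooling is needed under a Gaussian prior. Finally, the constant in Theorem 5.1 is larger than that of SR, and we report no experiments.

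## A Appendix

### A.1 Proof of Proposition 2.1

We first give the change of measure used in all the lower bounds. An *environment* is a list $\lambda=(\lambda^1,\dots,\lambda^E)$ of mean vectors, one per epoch. The $s$-th pull of arm $k$ in epoch $j$ returns $\lambda_k^j+\sigma Z^j_{k,s}$, where the $Z^j_{k,s}$ are independent standard normal variables. For a policy without epochs, $\lambda$ is a single vector.

Let $\omega$ collect these variables and the policy's seed. Given $\omega$, the run is a function of $\lambda$. If arm $k$ is pulled $T_k^j$ times in epoch $j$ of this run, put
$$D(\lambda,\mu)=\sum_{j,k}T_k^j(\lambda_k^j-\mu_k)^2 .$$

**Lemma A.1.**

1. *Suppose that in environment $\lambda$ the event $\{J_n\ne i^*(\mu),\ D(\lambda,\mu)\le D_0\}$ has probability at least $p$. Then $e_n(\mu)\ge p^2\exp(-D_0/\sigma^2)$.*
2. *Let a finite set $\mathcal F$ of pairs $(\lambda,\mu)$ and numbers $p,\rho>0$ and $c\ge0$ be independent of $n$. Suppose that for each $n$, with probability at least $p$ over $\omega$, some pair in $\mathcal F$ has $J_n\ne i^*(\mu)$ and $H(\mu)D(\lambda,\mu)\le n/\rho+c$. Then the price is at least $\rho$.*

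*Proof.* Let $\mathbb Q$ and $\mathbb P$ be the laws of the seed and trajectory under $\lambda$ and $\mu$. Let $\delta_t$ be the difference of the two means of the arm pulled in round $t$. It is determined before that round's reward. If $Z_t$ is the standardized noise under $\mathbb Q$, then
$$L=\frac{d\mathbb Q}{d\mathbb P}=e^{M+D/(2\sigma^2)},\qquad M=\sigma^{-1}\sum_t\delta_tZ_t,\qquad \mathbb E_{\mathbb Q}\,e^{M-D/(2\sigma^2)}=1 .$$
For the event $\mathcal A$ in part 1, the Cauchy–Schwarz inequality gives
$$p^2\le\mathbb P(\mathcal A)\,\mathbb E_{\mathbb Q}[L\mathbf 1_{\mathcal A}]\le e_n(\mu)\,e^{D_0/\sigma^2}.$$

In part 2, for each $n$ some fixed pair succeeds with probability at least $p/|\mathcal F|$. One pair does so for infinitely many $n$. Apply part 1 to that pair. ∎

*Proof of part 1 of the proposition.* We use the staircase of Carpentier and Locatelli (2016). Take $\lambda_k=-k$. Since $\sum_{k\ne J_n}1/k\ge\ell_K/2$, some arm $k\ne J_n$ has $T_k\le2n/(k\ell_K)$. Obtain $\mu$ by raising its mean to $k$. Then $H(\mu)\le2\sum_{j\ge1}(k+j)^{-2}\le2/k$ and $D=4k^2T_k$. So $HD\le16n/\ell_K$, and Lemma A.1 applies.

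*Proof of part 2 of the proposition.* Put $u_t=\sqrt{a_{n,t}K/n}$. The intervals $[\delta,2\sqrt K\delta]$ with $\delta\in\{(3K)^{-j}:j\in[K]\}$ are disjoint. Choose one that contains $u_t$ in at most $n/K$ rounds, and take
$$\lambda=(0,-\delta,-\delta,-\delta\sqrt K,\dots,-\delta\sqrt K).$$

Consider the event that all running sample means stay within $\delta/4$ of their means forever. It has positive probability, independent of $n$. Indeed, by the strong law of large numbers there is $s_0$ such that, with positive probability, the noise accumulated between pulls $s_0$ and $s$ has absolute value at most $\delta s/8$ for all $s>s_0$. Independently, the first $s_0$ noises lie in $[-\delta/8,\delta/8]$ with positive probability.

On this event, suppose arm $i\in\{2,3\}$ is pulled in round $t$ with $T_i\ge4n/K$. Its width is at most $u_t/2$. Comparing its index with that of arm 1 gives $u_t\ge\delta$. The least pulled arm has width at least $u_t$, and comparing with it gives $u_t\le2\sqrt K\delta$. Hence arms 2 and 3 each end with at most $5n/K+1$ pulls.

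One of these two arms is not $J_n$. Obtain $\mu$ by raising its mean to $\delta$. Then $H(\mu)\le3.25/\delta^2$ and $D\le4\delta^2(5n/K+1)$. So $HD\le65n/K+13$, and Lemma A.1 applies. ∎

### A.2 Proof of Theorem 3.1

A *priority rule* with $E$ epochs on an arm set $S$ maps each $\lambda\in(\mathbb R^S)^E$ to nonnegative integers $T_k^j$ and an output $J$, which need not lie in $S$. It must have two properties.

- **Budget.** $\sum_kT_k^j\le n$ for each $j$.
- **Order.** Given $\lambda^1,\dots,\lambda^{j-1}$, there are priorities $V_k(\theta,s)$ for $\theta\in\mathbb R$ and $s\ge1$. They lie in a totally ordered set and are distinct for distinct arms. For $k\ne l$, if $T_l^j\ge s'$ and $V_k(\lambda_k^j,s)>V_l(\lambda_l^j,s')$, then $T_k^j\ge s$.

**Lemma A.2.** *For each fixed $\omega$, an $E$-epoch index policy is a priority rule.*

*Proof.* The earlier mean vectors determine the index functions of epoch $j$. Let $V_k(\theta,s)$ be the smallest index that arm $k$ has after $0,\dots,s-1$ pulls in this epoch, when its mean is $\theta$. Compare equal values of different arms by the tie-breaking order.

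If $T_l^j\ge s'$, then arm $l$ was pulled at a moment when its index was $V_l(\lambda_l^j,s')$. Had arm $k$ received fewer than $s$ pulls by that moment, its index would have been at least $V_k(\lambda_k^j,s)$. Arm $l$ would then not have been chosen. ∎

**Lemma A.3.** *Consider the first epoch of a priority rule. Let $\theta,\theta'\in\mathbb R$, let $a,b\ge1$ be integers, and let $P,R$ be disjoint sets of arms with $|P|\ge a$ and $|R|\ge b$. One of the following holds.*

*(i) There are $A\subseteq P$ and $R'\subseteq R$, with $|A|=a$ and $|R'|=|R|-b+1$, such that whenever all arms of $A$ have mean $\theta$, each arm of $R'$ that has mean $\theta'$ is pulled at most $n/b$ times.*

*(ii) There are $B\subseteq R$ and $P'\subseteq P$, with $|B|=b$ and $|P'|=|P|-a+1$, such that whenever all arms of $B$ have mean $\theta'$, each arm of $P'$ that has mean $\theta$ is pulled at most $n/a$ times.*

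*Proof.* Let $z$ be the $a$-th largest of the priorities $V_k(\theta,\lfloor n/a\rfloor+1)$, $k\in P$. Let $z'$ be the $b$-th largest of the priorities $V_l(\theta',\lfloor n/b\rfloor+1)$, $l\in R$. They belong to different arms, so $z\ne z'$.

Suppose $z>z'$. Take for $A$ the $a$ highest arms of $P$, and for $R'$ the $|R|-b+1$ lowest arms of $R$. If an arm of $R'$ with mean $\theta'$ had more than $n/b$ pulls, the order property would give every arm of $A$ more than $n/a$ pulls. This violates the budget, so (i) holds. If $z<z'$, then (ii) holds by symmetry. ∎

*The alternatives (1) and (2).* Put $b=\lfloor K/4\rfloor\ge K/7$ and $\delta^2=3K/h$. Fix disjoint sets $P$ and $R$ of sizes $2a$ and $2b$. For an ordered pair $(i,j)$ of distinct arms, define two constructions.

- **Type (i), with $i,j\in R$.** Let $\lambda$ equal $0$ on $P$, $-\delta$ on $\{i,j\}$, and $-\delta\sqrt K$ elsewhere. Obtain $\mu$ by raising arm $i$ to $\delta$. Then $H(\mu)\le(2a+2.25)/\delta^2\le2ah/K$. Call $i$ *starved* if $T_i\le n/b$. In that case $D\le4\delta^2n/b\le84n/h$.
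- **Type (ii), with $i,j\in P$.** Let $\lambda$ equal $0$ on $\{i,j\}$ and $-\delta$ elsewhere. Obtain $\mu$ by raising arm $i$ to $\delta/\sqrt K$. Then $H(\mu)\le3K/\delta^2=h$. Call $i$ *starved* if $T_i\le n/a$. In that case $D\le3n/(ah)$.

Choose the type, and then the pair, uniformly and independently of $\omega$. Fix $\omega$ and apply Lemma A.3 with $\theta=0$ and $\theta'=-\delta$.

With probability at least $1/2$, the type matches an alternative that holds. Both arms then lie in $R'$ or $P'$, respectively, with probability at least $1/4$, because $\frac{(c+1)c}{2c(2c-1)}\ge\frac14$ for $c\in\{a,b\}$. The run is the same for $(i,j)$ and $(j,i)$, so $J_n\ne i$ for at least one of the two orders.

Thus $i$ is starved and not recommended with probability at least $1/16$. By Fubini's theorem, some fixed type and pair achieve this probability over $\omega$. Part 1 of Lemma A.1 gives (1) or (2).

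*The lower bound on $\rho_1$.* Fix $h$ and take $a=\lceil\sqrt K/8\rceil\le\sqrt K/4$. The instances above form a finite set that does not depend on $n$, so one of them occurs for infinitely many $n$. The price is therefore at least $\min\{a/3,\ K/(168a)\}\ge\sqrt K/42$.

*The upper bound on $\rho_1$.* Let $n\ge2K$, $r=\lceil\sqrt K\rceil$, $s_1=\lfloor n/(2K)\rfloor$ and $s_2=\lfloor n/(2r)\rfloor$. Give arm $k$ the index $+\infty$ if $T_k<s_1$, the index $\hat\mu_{k,s_1}$ if $s_1\le T_k<s_2$, and the index $-\infty$ afterwards. Since $Ks_1+rs_2\le n$, the $r$ arms with the largest $\hat\mu_{k,s_1}$ all reach $s_2$ pulls. Recommend the one among them with the largest $\hat\mu_{k,s_2}$.

If the best arm is not among these $r$ arms, then an arm of rank above $r$ ties or beats it after $s_1$ pulls. We have $s_1\ge n/(4K)$ and $s_2\ge n/(8\sqrt K)$, so
$$e_n(\mu)\le Ke^{-s_1r/(4\sigma^2H_2)}+Ke^{-s_2/(2\sigma^2H_2)}\le2K\exp\Big[-\frac{n}{16\sigma^2\sqrt KH_2}\Big].\qquad∎$$

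### A.3 Proof of Theorem 5.1

Number the arms in decreasing order of their means. Put $s(q)=\sqrt{q/H_2}$, so that $\Delta_q\ge s(q)$ for $q\ge2$. Define
$$\mathcal E=\Big\{|\hat\mu_{k,t}-\mu_k|<\tfrac1{10}\sqrt{N/(H_2t)}\ \text{ for all }k\in[K],\ t\in[n]\Big\}.$$
A union bound gives $\Pr(\bar{\mathcal E})\le2Kn\exp[-N/(200\sigma^2H_2)]$. We claim that on $\mathcal E$, an arm $k\ge2$ is pulled only when $T_k<N/k$.

The claim implies the theorem. At the end it gives $T_k<N/k+1$ for all $k\ge2$. Hence
$$T_1>n-N(\ell_K-\tfrac12)-(K-1)=N/2+1,$$
and arm 1 is the most pulled arm.

The claim is clear in step 1 of the algorithm, so consider a round in step 2. Write $q_j=q(T_j)\in\{2,\dots,K\}$ and $y_j=\mu_1-\hat\mu_{j,T_j}$. Let $g(q)=\mu_1-x_q$, which is the $q$-th smallest of the $y_j$. Since $T_j\ge N/q_j$,
$$|y_j-\Delta_j|<s(q_j)/10 .\tag{4}$$
We have $2U_j=\mu_1+x_1+g(q_j)-2y_j$. So the pulled arm attains
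$$v=\max_j\,[\,g(q_j)-2y_j\,].$$
Let $v_+=\max\{v,0\}$.

*Step 1: the quantiles.* We show by downward induction on $q$ that
$$g(q)\ge\tfrac45s(q)-v_+\qquad(2\le q\le K).\tag{5}$$
Among the $q$ arms with the smallest $y_j$ there is one with $j\ge q$, and $g(q)\ge y_j$. If $q_j\le4q$, then (4) gives $y_j\ge s(q)-\frac15s(q)$. Otherwise $4q<q_j\le K$, and the induction hypothesis gives
$$y_j\ge\tfrac12\big(g(q_j)-v\big)\ge\tfrac25s(q_j)-v_+\ge\tfrac45s(q)-v_+ .$$

*Step 2: the errors.* By (4) and (5), every arm $j$ satisfies
$$2\Delta_j+\tfrac15s(q_j)>2y_j\ge g(q_j)-v\ge\tfrac45s(q_j)-v-v_+ .$$
Taking $j=1$ shows that $v>0$. Hence $\frac35s(q_j)<2(\Delta_j+v)$, and (4) yields
$$|y_j-\Delta_j|<(\Delta_j+v)/3\qquad\text{for all }j.\tag{6}$$

*Step 3: the pulled arm.* Suppose the pulled arm $k\ge2$ has $T_k\ge N/k$. Then $q_k\le k$, and (6) gives
$$g(q_k)\le\max_{j\le k}y_j<\Delta_k+\frac{\Delta_k+v}3,\qquad y_k>\Delta_k-\frac{\Delta_k+v}3 .$$
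Therefore $v=g(q_k)-2y_k<v$, a contradiction. ∎

### A.4 Proof of Corollary 5.2

Put $h=N/(600\sigma^2\log n)$. If $H_2\le h$, Theorem 5.1 bounds the failure probability by $2/n$. It remains to bound $\Pr(H_2>h)$.

Let $X_k=(\mu_k-\mu_0)/\sigma_0$ and $Y_k=-\log(1-\Phi(X_k))$, where $\Phi$ is the standard normal distribution function. The $Y_k$ are independent standard exponential variables. The difference between the largest and the $k$-th largest of them is distributed as the maximum of $k-1$ such variables. So it is at most $u$ with probability at most $u^{k-1}$.

Except with probability $1/n$, all $X_k$ are at most $2\sqrt{\log n}$. On that range the normal hazard rate is at most $1+2\sqrt{\log n}$. Thus $\Delta_k<\sqrt{k/h}$ forces the difference above to be at most $\beta\sqrt k$. It follows that
$$\Pr(H_2>h)\le\frac1n+\sum_{k=2}^K(\beta\sqrt k)^{k-1}\le\frac1n+\beta\sum_{k\ge2}\sqrt k\,2^{2-k}\le\frac1n+4\beta .\qquad∎$$

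### A.5 Proof of the Lower Bound in Theorem 5.3

Fix an integer $w\ge2$ and define
$$W_d=w^{4^d},\qquad m_0=2,\qquad m_{d+1}=W_d^4+W_d^7+2m_d .$$
By induction, $m_d\le2W_d^2/w$ and $m_{d+1}\le2W_d^7$. Write $G(\mu)=\sum_{k\ge2}\Delta_k^{-2}$, so that $H\le2G$. Norms are Euclidean.

**Lemma A.4.** *For each $d\ge0$ there is a finite set $\mathcal X_d\subset\mathbb R$, depending only on $d$ and $w$, with the following property. For every priority rule with $d$ epochs on $m_d$ arms, there are $\lambda$ and $\mu$ with entries in $\mathcal X_d$, and a number $h\in[1,W_d]$, such that the maximum of $\mu$ is unique, nonnegative and not attained at the output $J$, and*
$$G(\mu)\le(2d+1)h,\qquad h\|\mu\|^2\le\frac{5W_d^4}{w},\qquad hD(\lambda,\mu)\le\frac{18dn}{w}.$$

*Proof.* For $d=0$, take $h=1$ and choose $\mu\in\{(1,0),(0,1)\}$ with its maximum away from $J$.

Assume the lemma for $d$, and consider a rule with $d+1$ epochs. Write $W=W_d$, $m=m_d$ and $M=m_{d+1}\le2W^7$. Apply Lemma A.3 with
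$$a=W^4,\quad b=W^7,\quad|P|=a+m,\quad|R|=b+m,\quad\theta=0,\quad\theta'=-W^2 .$$

In each case below we fix $\lambda^1$ and a set $S'$ of $m$ arms. Arms outside $S'$ keep their first-epoch means in all later epochs and in $\mu$, so they contribute nothing to $D$. The remaining $d$ epochs then form a priority rule on $S'$. This stays true after an affine change of the mean values, so the induction hypothesis applies.

*Case (i).* Choose $S'\subseteq R'$. Let $\lambda^1$ equal $0$ on $A$, $-W^2$ on $S'$, and $-\sqrt M$ elsewhere. Each arm of $S'$ has at most $n/W^7$ pulls in the first epoch.

Apply the induction hypothesis on $S'$, with the value $x$ standing for the mean $W^2+x$. It returns $\mu'$ and $h'$. Set $\mu=W^2+\mu'$ on $S'$, and $h=h'\le W$. The maximum of $\mu$ is at least $W^2$ and is attained in $S'$. Therefore
$$G(\mu)\le G(\mu')+\frac a{W^4}+\frac MM\le(2d+3)h .$$
The first epoch contributes to $hD$ at most
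$$\frac{hn}{W^7}\big(8mW^4+2\|\mu'\|^2\big)\le\frac nw\Big(16+\frac{10}{W^3}\Big)\le\frac{18n}w .$$
Since $W\ge w\ge2$,
$$h\|\mu\|^2\le W(M^2+2mW^4)+2h'\|\mu'\|^2\le4W^{15}+\frac{4W^7+10W^4}{w}\le\frac{5W^{16}}w .$$

*Case (ii).* Choose $S'\subseteq P'$. Let $\lambda^1$ equal $0$ on $S'$ and $-W^2$ elsewhere. Each arm of $S'$ has at most $n/W^4$ pulls in the first epoch.

Apply the induction hypothesis on $S'$, with $x$ standing for the mean $W^{-3/2}x$. Set $\mu=W^{-3/2}\mu'$ on $S'$, and $h=W^3h'\in[W^3,W^4]$. The maximum of $\mu$ is nonnegative and is attained in $S'$. Therefore
$$G(\mu)\le W^3G(\mu')+\frac M{W^4}\le(2d+3)h .$$
The first epoch contributes to $hD$ at most $(n/W^4)\,h'\|\mu'\|^2\le5n/w$. Finally,
$$h\|\mu\|^2\le h'\|\mu'\|^2+W^4\cdot MW^4\le\frac{5W^4}w+2W^{15}\le\frac{5W^{16}}w .$$

In both cases, the later epochs contribute at most $18dn/w$ to $hD$, and $J$ is not the best arm. All entries lie in a finite set determined by $\mathcal X_d$, $W$ and $M$. Since $W_{d+1}=W^4$, the induction is complete. ∎

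Now put $w=\lfloor K^{1/(2\cdot4^E)}\rfloor$. If $w=1$, the stated bound is below $1/16$ and follows from Proposition 2.1. Otherwise $m_E\le W_E^2\le K$.

Hold $K-m_E$ arms at the mean $-\sqrt K$, which adds at most $1$ to $G$. For each $\omega$, apply Lemmas A.2 and A.4 to the other arms. We obtain a pair $(\lambda,\mu)$, from a finite set independent of $n$, with $J_n\ne i^*(\mu)$ and
$$H(\mu)D(\lambda,\mu)\le2(2E+2)\,hD(\lambda,\mu)\le\frac{144E^2n}{w}.$$
Lemma A.1 gives $\rho_E(K)\ge w/(144E^2)\ge K^{1/(2\cdot4^E)}/(288E^2)$.

If the price is polylogarithmic and $E\le\log K$, taking logarithms gives $4^E=\Omega(\log K/\log\log K)$. This is the stated lower bound on the number of epochs. ∎

### A.6 Proof of the Upper Bound in Theorem 5.3

Take $n$ large enough that $N\ge2K$ in Algorithm 2. We first check the budget. The first epoch uses at most $2N$ pulls. After $j$ middle epochs we have $m\le K^{2^{-j}}$, so the middle epochs use at most $14N\log K$ pulls in total. We always have $|S|\le2m+1$, so the last epoch uses at most $(2K^{4/2^E}+1)N$ pulls. The sum is at most $n$.

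Define
$$\mathcal E'=\Big\{\sum_{k=1}^K\max_{t\in[n]}\ t(\hat\mu_{k,t}-\mu_k)^2\le\frac{N}{25H_2}\Big\}.$$
For each of the $n^K$ choices of one sample size per arm, the corresponding sum is $\sigma^2$ times a $\chi^2_K$ variable. Since $\mathbb E\,e^{\chi^2_K/4}=2^{K/2}$,
$$\Pr(\bar{\mathcal E}')\le(\sqrt2\,n)^K\exp\Big[-\frac N{100\sigma^2H_2}\Big].$$
This gives the stated price, provided that the algorithm succeeds on $\mathcal E'$.

Work on $\mathcal E'$, and consider a middle epoch that starts with the best arm in $S$. Number the arms of $S$ by decreasing mean, $\nu_1>\nu_2\ge\cdots$. With $s(q)=\sqrt{q/H_2}$ as before, we have $\nu_1-\nu_k\ge s(k)$ for $k\ge2$. We use two facts.

- Every arm of $S$ starts with $\lceil N/m\rceil$ pulls. So the squared errors of the frozen means sum to at most $s(m)^2/25$. Among any $p$ arms, one has frozen error at most $s(m)/(5\sqrt p)$.
- A non-full arm has $q=q(T_k)\ge r+1$, so $q^2>m$. Its current error is at most $s(q)/5$.

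*The best arm has a high index.* Suppose it is not full, and put $q=q(T_1)$. If $q>|S|$, its index is infinite. Otherwise, at least $q/2$ of the $q$ arms with the largest frozen means have rank at least $\lfloor q/2\rfloor+1\ge2$. One of these has frozen error at most $\sqrt2\,s(q)/5$. Hence
$$x_q\le\nu_1-\frac{s(q)}{\sqrt2}+\frac{\sqrt2}5s(q)<\nu_1-\frac25s(q).$$
It follows that
$$U_1\ge\nu_1-\frac{s(q)}5+\frac{x_1-x_q}2>\frac{x_1+\nu_1}2 .\tag{7}$$

*An arm with many pulls has a low index.* Let arm $k$ be non-full, with $q=q(T_k)\le k/2$. More than $q$ of the arms $1,\dots,k$ have frozen mean at most $x_q$. One of these has frozen error at most $s(q)/5$, so $x_q\ge\nu_k-s(q)/5$. Therefore
$$U_k\le\frac{x_1+\nu_k+\frac35s(q)}2<\frac{x_1+\nu_1}2 .\tag{8}$$

*The best arm becomes full.* Until it does, (7) and (8) show that an arm $k\ge2$ is pulled only if $q(T_k)>k/2$. This implies $T_k<N/\lfloor k/2\rfloor$. So an arm of rank at least $2r+2$ has at most $\lceil N/(r+1)\rceil$ pulls. That is less than $\lceil N/r\rceil$, because $N\ge2K\ge r(r+1)$. Thus at most $2r$ arms become full before the best arm.

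Every arm starts the epoch with at least one pull. The number of pulls in the epoch, up to the moment when the best arm becomes full, is therefore at most
$$N+\sum_{k=2}^{2m+1}\frac N{\lfloor k/2\rfloor}\le N(3+2\log m)\le7N\log m .$$
Neither stopping condition ends the epoch earlier, so the best arm stays in $S$.

By induction, the best arm reaches the last epoch. There every error is at most $s(1)/5<\Delta_2/2$, so the best arm is recommended. Finally, $E=\lceil\log_2\log_2K\rceil+2$ gives $K^{4/2^E}\le2$, and hence price $O(\log K)$. ∎
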